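# Stability and Divergence of Multi-kernel Passive Stochastic Gradient Algorithms with Finite Batches

Claude

*Autonomous unpublished manuscript*

**Abstract.** The multi-kernel passive algorithm of Krishnamurthy and Yin minimizes a cost from batches of noisy gradients evaluated at random points that it does not choose. Its long-run analysis assumes that the iterates are tight. This paper asks when a finite batch makes them so. For the Gaussian kernel and sampling densities with directionally comparable tails, we give a necessary and sufficient condition. Large batches stabilize the algorithm on smooth strongly convex costs exactly when a sample conditioned on a remote half-space concentrates at its mean. Gaussian sampling has this property, and the batch size it needs in dimension $N$ at condition number $\kappa$ has exact order $\sqrt N\exp(N(\kappa-1)^2/8\kappa)$. For logistic sampling, we exhibit one strongly convex cost on which the iterates diverge with probability one for every batch size, step size and kernel width.

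*Keywords.* passive stochastic approximation, tightness, transience, Liapunov function, extreme values, passive LMS

## I. Introduction

Suppose we wish to minimize a cost $C$ on $\mathbb R^N$, $N\ge2$, but someone else decides where its gradient is measured. At time $k$ we receive $L$ points $\theta_{k,i}$ drawn from a density $\pi$, with noisy gradients $\zeta_{k,i}=\nabla C(\theta_{k,i})+\xi_{k,i}$. Krishnamurthy and Yin [1] proposed the multi-kernel passive algorithm

$$
\alpha_{k+1}=\alpha_k-\varepsilon\sum_{i=1}^L\gamma_{k,i}\,\zeta_{k,i},
\qquad
\gamma_{k,i}=\frac{p_\mu(\theta_{k,i}-\alpha_k)}{\sum_{l=1}^L p_\mu(\theta_{k,l}-\alpha_k)}. \tag{1}
$$

Unless stated otherwise, $p_\mu(x)=\exp(-|x|^2/2\mu^2)$. We place the origin at the mean of $\pi$, and a prime on a vector denotes transpose.

As $L\to\infty$ and $\varepsilon,\mu\to0$, the limit obtained in [1] is the gradient flow $\dot\alpha=-\nabla C(\alpha)$, in which $\pi$ does not appear. The long-run results [1, Corollary 6 and Theorem 7] take tightness of the iterates as a hypothesis. If $C$ is strongly convex, does a large enough batch guarantee tightness, and how large must it be?

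### Main Results

Let $\mathcal C_\kappa(\theta^*)$ be the set of 1-strongly convex costs with $\kappa$-Lipschitz gradient and minimizer $\theta^*$. For given $\pi$, $C$ and $L$, call algorithm (1)

- *stable* if $\sup_{0<\varepsilon\le\bar\varepsilon}\sup_k\mathbb E|\alpha_k|<\infty$ for all $\bar\varepsilon,\mu>0$ and all $\alpha_0\in\mathbb R^N$;
- *divergent* if $|\alpha_k|\to\infty$ w.p.1 for all $\varepsilon,\mu>0$ and all $\alpha_0\in\mathbb R^N$.

For a half-space $H$ with $0<\pi(H)<1$, write $\bar\theta_H=\mathbb E[\theta\mid\theta\in H]$. The answer depends on the following law of large numbers:

$$
\frac{\mathbb E\big[\,|\theta-\bar\theta_H|\ \big|\ \theta\in H\big]}{|\bar\theta_H|}\to0
\quad\text{uniformly as }\pi(H)\to0. \tag{H}
$$

1. Under a tail balance assumption, (H) is necessary and sufficient for all large batches to stabilize each class $\mathcal C_\kappa(0)$ (Theorem 4).
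2. For isotropic Gaussian sampling and fixed $\kappa>1$, the least batch size that stabilizes $\mathcal C_\kappa(0)$ is of order $\sqrt N\exp(N(\kappa-1)^2/8\kappa)$ (Theorem 7).
3. For the logistic density used in [1], one explicit cost makes (1) divergent for every $L$. This also holds for the Laplace kernel preferred there (Theorem 9).

### Discussion

(i) Passive stochastic approximation was developed in [2]–[5]. Langevin versions, including a multi-kernel one, are studied through weak limits in [6], and [7] gives finite-sample bounds for the single-kernel Langevin version. We know of no earlier stability criterion for (1) with finite $L$.

(ii) A prescribed gradient bias can make descent diverge on a cost that is not strongly convex [8]. Here the measurements are unbiased and may even be exact. Large sample requirements are familiar in importance sampling [9], but there they concern accuracy, which a large enough sample restores. In Theorem 9 no batch size restores even boundedness.

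(iii) Deciding stability from the drift at infinity is an established method [10]–[12], and Sec. III adapts it to (1). The shape of a density's contours also affects the ergodicity of Metropolis chains [13]. Laws conditioned on remote half-spaces are the high risk scenarios of [14], and Lemma 5 is a vector analogue of Gnedenko's criterion for relative stability of maxima [15]. The main new step is to build a destabilizing convex cost from any failure of (H), with no symmetry or smoothness of $\pi$.

### Examples

Uniform sampling on a ball satisfies (H), while uniform sampling on a cube does not. Independent coordinates with density proportional to $\exp(-|t|^p)$ satisfy it for $p>1$ but not for $p=1$. Isotropic Student densities violate it. See Corollary 6.

### Organization

Sec. II explains the mechanism. Sec. III gives tests for stability and divergence. Sec. IV proves the characterization, and Sec. V treats Gaussian sampling. Sec. VI considers logistic sampling and passive least mean squares (LMS).

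## II. Informal Stability Analysis

Let $\theta_1,\dots,\theta_L$ be one batch. For $w\ne0$, let $X_w$ be the sample that maximizes $w'\theta_i$. It is unique w.p.1, and we call it the *winner*. Define

$$
T_w=w'X_w,\qquad h(w)=\mathbb ET_w,\qquad m(w)=\mathbb EX_w,\qquad g(w)=\mathbb E\nabla C(X_w). \tag{2}
$$

Thus $h$ is the support function of the expected convex hull of the batch [16], and $m=\nabla h$.

Far from the samples, nearly all the weight in (1) falls on $X_{\alpha_k}$, so the averaged dynamics are $\dot\alpha=-g(\alpha)$. Take $\theta^*=0$ and write $X=X_\alpha$. Along these dynamics,

$$
\frac{d}{dt}h(\alpha)=-m'g=-\mathbb E\big[X'\nabla C(X)\big]+\mathbb E\big[(X-m)'(\nabla C(X)-\nabla C(m))\big].
$$

Strong convexity makes the first term negative, but it makes the second positive. The second term is negligible when the winner is concentrated.

When the winner is spread out, consider a cost shaped like a valley that widens outward, with winners landing on both walls. Each wall pushes toward the axis of the valley and also outward. The sideways pushes cancel, and the outward pushes add. The following sections make this precise.

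## III. Tests for Stability and Divergence

### Assumptions

**(A1)** The pairs $(\theta_{k,i},\xi_{k,i})$ are i.i.d. copies of $(\theta,\xi)$, where $\theta$ has density $\pi$, $\mathbb E\theta=0$, $\mathbb E[\xi\mid\theta]=0$ and $\mathbb E(|\theta|^2+|\xi|^2)<\infty$. The gradient $\nabla C$ is Lipschitz.

**(A2)** There is $b\in(0,1)$ such that $\mathbb P(u'\theta>br)\ge b\,\mathbb P(|\theta|>r)$ for all unit vectors $u$ and all $r\ge0$.

*Discussion of assumptions.* (A1) is in force throughout. It allows zero noise, and noise that depends on $\theta$ as in LMS.

(A2) is used only in Sec. IV. It holds if $\theta=R\vartheta$, where $R\ge0$ is independent of a bounded vector $\vartheta$ with $\inf_{|u|=1}\mathbb P(u'\vartheta>\rho)>0$ for some $\rho>0$. This covers uniform laws on convex bodies and all densities that are nonincreasing functions of a norm. It also holds for i.i.d. symmetric coordinates $\theta(j)$. Indeed, choosing $j$ with $|u_j|\ge N^{-1/2}$ gives

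$$
\mathbb P(u'\theta>r/N)\ge\tfrac14\mathbb P(|\theta(j)|>r/\sqrt N)\ge\tfrac1{4N}\mathbb P(|\theta|>r).
$$

### A. Drift at Infinity

If $w_n\to w\ne0$, then w.p.1 $X_{w_n}=X_w$ for all large $n$. Hence $m$ and $g$ are continuous away from $0$. The function $h$ is convex with subgradient $m$, so it is $C^1$ away from $0$ and $\nabla h=m$. If $F_w$ is the distribution function of $w'\theta$, then $X_w$ has density

$$
\psi_w(w'x)\,\pi(x),\qquad \psi_w=L\,F_w^{\,L-1}. \tag{3}
$$

Write one step of (1) from the state $\alpha$ as $-\varepsilon D(\alpha)$, and let $\mathbb E_k$ denote expectation given the batches before time $k$. Note that $|D(\alpha)|\le\max_i|\zeta_i|$, which is square integrable.

**Lemma 1.** Let $V$ be positively homogeneous of degree one and $C^1$ away from $0$. As $|\alpha|\to\infty$, uniformly in $0<\varepsilon\le\bar\varepsilon$,

$$
\varepsilon^{-1}\mathbb E\big[V(\alpha-\varepsilon D(\alpha))-V(\alpha)\big]+\nabla V(\alpha)'g(\alpha)\to0 .
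$$

*Proof.* By compactness it suffices to consider $\alpha=r_nu_n$ with $r_n\to\infty$, unit vectors $u_n\to u$, and arbitrary $\varepsilon_n\le\bar\varepsilon$. The weights are proportional to $\exp\big((r_nu_n'\theta_i-|\theta_i|^2/2)/\mu^2\big)$. So $D(r_nu_n)$ converges w.p.1 to the noisy gradient $\zeta$ measured at $X_u$, whose mean is $g(u)$. The difference quotient converges w.p.1 to $-\nabla V(u)'\zeta$. Since $V$ is Lipschitz, dominated convergence applies. ∎

**Proposition 2.** Suppose some $x\in\mathbb R^N$ satisfies $h(u)>u'x$ and $(m(u)-x)'g(u)>0$ for all unit $u$. Then (1) is stable.

**Proposition 3.** Suppose $g(u)=-cu$ for a unit vector $u$ and some $c>0$. Suppose also that a symmetric positive definite operator $Q$ on $u^\perp$ satisfies

$$
(Qv)'g(u+v)\ge-\tfrac c8\,v'Qv\quad\text{for all sufficiently small }v\perp u. \tag{4}
$$

Then (1) is divergent.

### B. Proof of Proposition 2

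Let $V(\alpha)=h(\alpha)-\alpha'x$. It is bounded above and below by positive multiples of $|\alpha|$. Let $\ell$ be its Lipschitz constant, and put

$$
V_k=V(\alpha_k),\qquad d_k=(V_{k+1}-V_k)/\varepsilon,\qquad Y_k=\ell\max_i|\zeta_{k,i}|\ge|d_k|.
$$

By Lemma 1 there are $\delta>0$ and $a\ge V_0$, independent of $\varepsilon\le\bar\varepsilon$, such that $\mathbb E_kd_k\le-4\delta$ whenever $V_k>a$.

Choose $B$ so that $J_k=Y_k1_{\{Y_k>B\}}$ has mean at most $\delta$. Set $\bar d_k=d_k1_{\{Y_k\le B\}}$ and $M_k=\bar d_k-\mathbb E_k\bar d_k$. Then $|M_k|\le2B$ and $d_k\le M_k+J_k+\mathbb E_k\bar d_k$. The last term is at most $B$ always, and at most $-3\delta$ when $V_k>a$. Summing from the last time $j\le n$ with $V_j\le a$ gives

$$
V_n\le a+\bar\varepsilon\Big[B+3\delta+\max_{j\le n}\sum_{k=j}^{n-1}(M_k-\delta)+\max_{j\le n}\sum_{k=j}^{n-1}(J_k-2\delta)\Big].
$$

By Azuma's inequality, the first maximum has mean at most

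$$
\sum_{i\ge1}\int_0^\infty\exp\Big(-\frac{(i\delta+y)^2}{8B^2i}\Big)dy<\infty .
$$

After time reversal, the second is the running maximum of a random walk. Kingman's bound [17] says that a walk with i.i.d. steps of mean at most $-\delta$ and variance $\sigma^2$ has expected supremum at most $\sigma^2/2\delta$. Thus $\mathbb EV_n$ is bounded uniformly in $n$ and $\varepsilon\le\bar\varepsilon$. ∎

### C. Proof of Proposition 3

*Step 1: a cone with outward drift.* For $t\in\mathbb R$, $y\perp u$ and $\eta>0$, define

$$
W(tu+y)=t-\big(t^2/4+y'Qy/\eta^2\big)^{1/2}.
$$

This function is concave and positively homogeneous, hence superadditive. It is smooth away from $0$, and $W(\alpha)\le|\alpha|$.

At a nonzero point with $W\ge0$ we have $t>0$. Put $v=y/t$ and $\lambda=(1/4+v'Qv/\eta^2)^{1/2}$. Then $\lambda\in[1/2,1]$, $v'Qv\le\eta^2\lambda$, and

$$
-\nabla W'g=\Big(1-\frac1{4\lambda}\Big)\big(-u'g(u+v)\big)+\frac{(Qv)'g(u+v)}{\eta^2\lambda}.
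$$

By continuity of $g$ and (4), this is at least $c/2-c/8-o(1)$ as $\eta\to0$. Fix $\eta$ so that it is at least $c/3$. Lemma 1 then gives $a>0$ such that $\mathbb E_kW(\alpha_{k+1})-W(\alpha_k)\ge\varepsilon c/4$ whenever $W(\alpha_k)\ge a$.

*Step 2: escape from deep in the cone.* Let $M_n$ be the martingale part of $W(\alpha_n)$, with $M_0=0$. Then $\mathbb EM_n^2\le Bn$, with $B$ independent of $\alpha_0$. Doob's inequality on dyadic blocks yields

$$
\mathbb P\big(M_n<-x-n\varepsilon c/8\text{ for some }n\big)\le\sum_{j\ge0}\frac{2^{j+1}B}{(x+2^j\varepsilon c/8)^2}.
$$

Fix $x>0$ so that the sum is at most $1/2$. If $W(\alpha_0)\ge a+x$, then outside this event induction gives $W(\alpha_n)\ge a+n\varepsilon c/8$ for all $n$.

*Step 3: reaching the cone.* Let $S$ be the support of the law of $\zeta_{k,i}$. Then $g(u)$ lies in the closed convex hull of $S$, and $W(-g(u))=c/2>0$. Approximating $g(u)$ by a rational convex combination gives $s_1,\dots,s_n\in S$, not necessarily distinct, with $W(-\sum_js_j)>0$. Choose $\rho,w_0>0$ so that $W\ge w_0$ within distance $n\rho$ of $-\sum_js_j$.

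Consider the event that, for each $j\le n$, every noisy gradient in the $j$th of the next $n$ batches is within $\rho$ of $s_j$. Its probability is positive and does not depend on the state. On this event, superadditivity gives $W(\alpha_{k+n})\ge W(\alpha_k)+\varepsilon w_0$.

Repeating this block and applying Step 2 shows that the event $\mathcal E=\{|\alpha_k|\to\infty\}$ has probability bounded away from zero over each bounded set of initial states. By Lévy's zero-one law, $\mathbb E_k1_{\mathcal E}\to0$ w.p.1 on $\mathcal E^c$. But on $\mathcal E^c$ the chain visits some ball infinitely often. Hence $\mathbb P(\mathcal E^c)=0$. ∎

## IV. Characterization of Stabilizing Sampling Densities

### A. Main Result

Let $\Omega$ be the interior of the convex hull of the support of $\pi$. It contains $0$.

**Theorem 4.** Assume (A1) and (A2).

1. Suppose (H) holds. For every $\kappa\ge1$ and every compact $\Theta\subset\Omega$ there is $L_0$ such that (1) is stable for all $L\ge L_0$, all $\theta^*\in\Theta$ and all $C\in\mathcal C_\kappa(\theta^*)$.
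2. Suppose (H) fails. There is $\kappa<\infty$ such that, for infinitely many $L$, some infinitely differentiable $C\in\mathcal C_\kappa(0)$ makes (1) divergent.

*Outline of proof.* Lemma 5 translates (H) into concentration of the winner. Statement 1 then follows from Proposition 2. For statement 2 we construct the valley of Sec. II and verify (4).

Put $r_L=\mathbb E\max_i|\theta_i|$. By (A2) and concavity of $p\mapsto1-(1-p)^L$, every unit $u$ satisfies $\mathbb P(T_u>br)\ge b\,\mathbb P(\max_i|\theta_i|>r)$. Also $T_u^-\le|\theta_1|\,1_{\{u'\theta_i\le0\text{ for all }i\ge2\}}$. Therefore

$$
\mathbb ET_u^+\ge b^2r_L,\qquad \mathbb ET_u^-\le(1-b)^{L-1}r_L,\qquad \tfrac12b^2r_L\le h(u)\le|m(u)|\le r_L. \tag{5}
$$

The last chain holds for large $L$, which we assume in the rest of this section. Define

$$
Z_u=X_u-\frac{T_u}{h(u)}m(u),\qquad
\omega_L=\sup_{|u|=1}\frac{\mathbb E|X_u-m(u)|}{r_L},\qquad
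\tilde\omega_L=\sup_{|u|=1}\frac{\mathbb E|Z_u|}{r_L}.
$$

Note that $Z_u\perp u$ and $\mathbb EZ_u=0$.

**Lemma 5.** Condition (H) holds if and only if $\omega_L\to0$. Moreover, $\tilde\omega_L\to0$ implies $\omega_L\to0$.

### B. Proof of Lemma 5

*(H) implies $\omega_L\to0$.* Given $\delta>0$, choose $p^*\in(0,1)$ so that the ratio in (H) is at most $\delta$ when $\pi(H)\le p^*$. Fix a unit $u$ and $L\ge1/p^*$. Let $J$ be the largest integer with $2^J/L\le p^*$. For $0\le j\le J$, let $H_j=\{x:u'x\ge t_j\}$ have mass $2^j/L$, and put $x_j=\bar\theta_{H_j}$.

Some sample falls in $H_j$ with probability at least $1/2$, and the first to do so has law $\pi(\cdot\mid H_j)$. So $|x_j|\le2r_L$, and consequently

$$
\mathbb E\big[|\theta-x_j|\,\big|\,H_j\big]\le2\delta r_L,\qquad
|x_{j-1}-x_j|\le\mathbb E\big[|\theta-x_j|\,\big|\,H_{j-1}\big]\le4\delta r_L .
$$

The factor $\psi_u$ in (3) is at most $L$ on $H_0$, at most $L\exp(-2^{j-2})$ on $H_j\setminus H_{j-1}$, and at most $L(1-p^*/2)^{L-1}$ outside $H_J$. Hence

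$$
\frac{\mathbb E|X_u-x_0|}{r_L}\le\delta\Big[2+\sum_{j\ge1}(4j+2)2^j\exp(-2^{j-2})\Big]+3L(1-p^*/2)^{L-1}.
$$

Since $\mathbb E|X_u-m(u)|\le2\mathbb E|X_u-x_0|$ and $\delta$ is arbitrary, $\omega_L\to0$.

*$\omega_L\to0$ implies (H).* Let $H=\{x:u'x\ge t\}$ have small mass $p$, and take $L=\lfloor1/p\rfloor$. On $H$ we have $\psi_u\ge L(1-1/L)^{L-1}\ge1/(6p)$. Thus $\mathbb E[|\theta-m(u)|\mid H]\le6\omega_Lr_L$. By (5), the ratio in (H) is at most $12\omega_L/(b^2/2-6\omega_L)$, which tends to zero.

*$\tilde\omega_L\to0$ implies $\omega_L\to0$.* Put $R_u=T_u/h(u)$. Since $X_u-m(u)=Z_u+(R_u-1)m(u)$, it suffices to show that $\mathbb E|R_u-1|\to0$ uniformly in $u$.

Join $u$ to $-u$ by a half great circle $u(s)$ of unit speed. This is where $N\ge2$ is used. The function $s\mapsto R_{u(s)}$ is Lipschitz, and w.p.1 its derivative is $\dot u(s)'Z_{u(s)}/h(u(s))$ for almost every $s$. So (5) gives

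$$
\mathbb E|R_u-R_{-u}|\le8\tilde\omega_L/b^2 .
$$

Let $n$ count the samples with $u'\theta_i>0$. Given $n$, the variables $R_u^+$ and $R_{-u}^+$ are independent. Comparing $R_u^+$ with a conditionally independent copy of itself, by way of $R_{-u}^+$, gives

$$
\mathbb E|R_u^+-f(n)|\le2\,\mathbb E|R_u^+-R_{-u}^+|\to0,\qquad f(n)=\mathbb E[R_u^+\mid n].
$$

Here $f(0)=0$ and $f(j)=h(u)^{-1}\int_0^\infty(1-G(t)^j)\,dt$ for $j>0$, where $G$ is the distribution function of $u'\theta$ given $u'\theta>0$. This function is nondecreasing and concave on $[0,\infty)$. With $\bar n=\mathbb En\ge bL$, it follows that

$$
\mathbb E|f(n)-f(\bar n)|\le f(\bar n)\,\mathbb E|n/\bar n-1|\le f(\bar n)(bL)^{-1/2}.
$$

By (5), $\mathbb ER_u^-\to0$, so $\mathbb Ef(n)\to1$. Hence $f(\bar n)\to1$ and $\mathbb E|R_u-1|\to0$. All bounds are uniform in $u$. ∎

### C. Proof of Theorem 4

**Statement 1.** Choose $\lambda>1$ with $\lambda\Theta\subset\Omega$. As $L$ grows, $h(u)$ increases to $\sup_{x\in\Omega}u'x$. By compactness of the unit sphere, for large $L$ we have $h(u)>\lambda u'\theta^*$ for all unit $u$ and all $\theta^*\in\Theta$. Put $d=m(u)-\theta^*$. Then

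$$
|d|\ge h(u)-u'\theta^*\ge c_0r_L,\qquad c_0=(1-1/\lambda)b^2/2 .
$$

Strong convexity and the Lipschitz bound give

$$
d'g(u)=d'\nabla C(m(u))+d'\mathbb E\big[\nabla C(X_u)-\nabla C(m(u))\big]\ge|d|\,\big(|d|-\kappa\omega_Lr_L\big).
$$

By Lemma 5, $\kappa\omega_L<c_0$ for large $L$. Proposition 2 applies with $x=\theta^*$.

**Statement 2.** By Lemma 5 there is $\delta>0$ such that $\tilde\omega_L>\delta$ for infinitely many $L$. Fix such an $L$, large enough for (5), and set $\beta=\delta/(8N)$.

*Step 1: coordinates.* By continuity, $\mathbb E|Z_w|>\delta r_L$ on a nonempty open cone. Alexandrov's theorem states that the gradient of a finite convex function is differentiable almost everywhere, with symmetric positive semidefinite derivative [18, Theorem 13.51]. By homogeneity we can therefore choose a unit $u$ in the cone with

$$
m(u+w)=m(u)+Aw+o(|w|),\qquad A=A'\succeq0,\qquad Au=0. \tag{6}
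$$

Let $e_1,\dots,e_{N-1}$ be an orthonormal basis of $u^\perp$ with $Ae_j=\lambda_je_j$. Introduce the linear coordinates

$$
t(x)=u'x,\qquad z_j(x)=e_j'\Big(x-\frac{u'x}{h(u)}m(u)\Big).
$$

The variables $z_j(X_u)$ are the coordinates of $Z_u$, so they have mean zero. Number the basis so that $\mathbb E|z_1(X_u)|\ge8\beta r_L$. Then $\mathbb E(\pm z_1(X_u))^+\ge4\beta r_L$.

*Step 2: the cost.* Take a smooth $\phi$ that vanishes on $(-\infty,0]$, with $0\le\phi''\le1$ and $\phi''=1$ on $[\beta r_L,\infty)$. Since $\phi'(y)\ge y^+-\beta r_L$ and $\mathbb E|T_u|\le r_L$,

$$
p_\pm:=\mathbb E\,\phi'\big(\pm z_1(X_u)-\beta T_u\big)\ge2\beta r_L .
$$

Put $a_\pm=h(u)/(\beta p_\pm)$, so that $0<a_\pm\le1/(2\beta^2)$. Define

$$
C=\tfrac12\Big(t^2+\sum_jz_j^2\Big)+a_+\phi(z_1-\beta t)+a_-\phi(-z_1-\beta t). \tag{7}
$$

Its minimizer is $0$. In the coordinates $(t,z)$ its Hessian lies between $I$ and $(2+\beta^{-2})I$. By (5), the coordinate map and its inverse have norm at most $s=1+2/b^2$. Hence $s^2C\in\mathcal C_\kappa(0)$ with $\kappa=s^4(2+\beta^{-2})$, which does not depend on $L$. The hypotheses of Proposition 3 are unaffected by a positive factor, so we check them for $C$.

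At $X_u$, the partial derivatives of (7) have means

$$
\mathbb E\,\partial_{z_1}C=a_+p_+-a_-p_-=0,\qquad \mathbb E\,\partial_{z_j}C=0\quad(j\ge2),
$$

$$
\mathbb E\,\partial_tC=h(u)-\beta(a_+p_++a_-p_-)=-h(u).
$$

Therefore $g(u)=-cu$ with $c=h(u)>0$.

*Step 3: perturbing the winner.* Let $v\perp u$ be small, and put $\Delta=X_{u+v}-X_u$. Constants from here on may depend on $L$. Optimality of the two winners gives $u'\Delta\le0\le(u+v)'\Delta$. Together with (6), this yields

$$
|u'\Delta|\le v'\Delta,\qquad \mathbb E|u'\Delta|=O(|v|^2). \tag{8}
$$

Next let $P(w)=T_{u+w}-(u+w)'X_u\ge0$. By (6),

$$
\mathbb EP(w)=h(u+w)-h(u)-w'm(u)=O(|w|^2).
$$

Moreover $P(v+w)\ge(u+v+w)'\Delta\ge w'\Delta$. Taking $w=\pm|v|e$, with $e$ ranging over an orthonormal basis of $\mathbb R^N$, we obtain

$$
\mathbb E|\Delta|=O(|v|). \tag{9}
$$

*Step 4: verifying (4).* Write $v=\sum_jv_je_j$ and $\bar v=v-v_1e_1$. Note that $e_j'\nabla C=\partial_{z_j}C$. For $j\ge2$, (6) gives

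$$
e_j'g(u+v)=z_j(m(u+v))=\lambda_jv_j+o(|v|). \tag{10}
$$

The function $\partial_{z_1}C$ depends only on $(t,z_1)$. It is Lipschitz, and its slope in $z_1$ lies in $[0,1+\beta^{-2}]$. Its increment from $X_u$ to $X_{u+v}$ therefore equals $\rho\,e_1'\Delta+O(|u'\Delta|)$ for a random $\rho\in[0,1+\beta^{-2}]$. By (8), $v_1e_1'\Delta\ge-\bar v'\Delta\ge-|\bar v||\Delta|$. Taking expectations and using (8) and (9), we find a constant $B$ with

$$
v_1\,e_1'g(u+v)\ge-B|\bar v||v|-O(|v|^3). \tag{11}
$$

Let $Q=\operatorname{diag}(1,\Gamma,\dots,\Gamma)$ in the basis $(e_j)$, with $\Gamma\ge1$. Then $|\bar v||v|\le\Gamma^{-1/2}v'Qv$. Since $\lambda_j\ge0$, (10) and (11) give

$$
(Qv)'g(u+v)\ge-B\Gamma^{-1/2}v'Qv-o(|v|^2).
$$

Choose $\Gamma$ with $B\Gamma^{-1/2}<c/8$. Then (4) holds, and Proposition 3 completes the proof. ∎

### D. Checking Condition (H)

Call a convex body *strictly convex* if its boundary contains no segment.

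**Corollary 6.** The following densities satisfy (A2), so Theorem 4 applies to them.

1. The uniform density on a convex body $K$ satisfies (H) if and only if $K$ is strictly convex.
2. For a norm $\|\cdot\|$ and $p>0$, the density proportional to $\exp(-\|x\|^p)$ satisfies (H) if and only if the unit ball is strictly convex.
3. Isotropic Student densities with finite variance violate (H).

*Proof.* Assumption (A2) was checked in Sec. III. We use one elementary bound. If $\vartheta$ is uniform on a convex body of diameter $d$, then

$$
\mathbb E|\vartheta-x|\ge4^{-N-1}d\quad\text{for every }x. \tag{12}
$$

To see this, shrink the body by the factor $1/4$ toward whichever endpoint of a diameter is farther from $x$.

1) If $K$ is strictly convex, compactness shows that caps of vanishing volume have vanishing diameter and stay away from $0$. This gives (H). Otherwise a supporting hyperplane meets $K$ in a set containing a segment. Every cap parallel to that hyperplane on that side contains the segment, and (12) contradicts (H).

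2) Write $H=\{x:w'x\ge t\}$ with $w$ of dual norm one. Then $\pi(H)\to0$ means $t\to\infty$. On $H$ we have $\|x\|\ge t$. Also $H$ contains a unit ball whose center has norm $t+1$, so $\pi(H)\ge\text{const}\cdot\exp(-(t+2)^p)$. Hence, conditionally on $H$, $\|\theta\|/t\to1$ in $L^1$, uniformly in $w$.

In the strictly convex case, the caps $\{\|x\|\le1+\eta,\ w'x\ge1\}$ shrink uniformly to points as $\eta\to0$, and (H) follows. Otherwise choose $w$ supporting a boundary segment. Then $\pi(\cdot\mid H)$ is a mixture of uniform laws on caps of diameter at least $\text{const}\cdot t$, while $|\bar\theta_H|=O(t)$. So (12) contradicts (H).

3) Given $u'\theta\ge t$, the ratio $u'\theta/t$ tends in law to a nondegenerate Pareto variable, while $|\bar\theta_H|=O(t)$. ∎

## V. Critical Batch Size for Gaussian Sampling

### A. Main Result

Let $\nu_L$ be the expected maximum of $L$ independent standard normal variables, and put $q=(\kappa-1)/(2\sqrt\kappa)$.

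**Theorem 7.** Let $\pi$ be the $\mathbf N(0,\sigma^2I_N)$ density, and fix $\theta^*\in\mathbb R^N$ and $\kappa>1$.

1. If $\nu_L>|\theta^*|/\sigma+q\sqrt N$, then (1) is stable for every $C\in\mathcal C_\kappa(\theta^*)$.
2. If $\nu_L<|\theta^*|/\sigma+q\sqrt{N-2}$, then (1) is divergent for some $C\in\mathcal C_\kappa(\theta^*)$.

Consequently, the least $L$ for which (1) is stable on all of $\mathcal C_\kappa(0)$ satisfies

$$
L^*(N,\kappa)\asymp\sqrt N\,\exp\Big(\frac{(\kappa-1)^2}{8\kappa}\,N\Big)\qquad(N\to\infty), \tag{13}
$$

with constants depending only on $\kappa$.

*Remark.* The experiments in [1] use $N=5$ and $L=1000$, for which $\nu_L\approx3.241$. With these values every cost in $\mathcal C_{10}(0)$ gives stability, and some cost in $\mathcal C_{16}(0)$ gives divergence. For $N=50$ and $\kappa=10$, the bound $\nu_L\le\sqrt{2\log L}$ shows that $L^*>10^{21}$.

### B. Proof of Theorem 7

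Under symmetry, condition (4) follows from a reflection argument.

**Lemma 8.** Let $C$ be convex, and let $e$ be a unit vector. If $\pi$ and $C$ are invariant under the reflection $Rx=x-2(e'x)e$, then $(e'w)(e'g(w))\ge0$ for all $w\ne0$.

*Proof.* The function $e'\nabla C$ is odd under $R$, and by convexity it is nonnegative where $e'x>0$. By (3),

$$
e'g(w)=\int_{e'x>0}e'\nabla C(x)\,\big[\psi_w(w'x)-\psi_w(w'Rx)\big]\,\pi(x)\,dx .
$$

Now $\psi_w$ is nondecreasing and $w'x-w'Rx=2(e'w)(e'x)$. ∎

By scaling, take $\sigma=1$. For unit $u$ we have $X_u=T_uu+G$, where $G$ is standard normal on $u^\perp$ and independent of $T_u$. The Gaussian Poincaré inequality says that a 1-Lipschitz function of a standard normal vector has variance at most one [19]. Applied to $T_u$ and to $|G|$, it gives

$$
m(u)=\nu_Lu,\qquad \mathbb E|X_u-m(u)|^2\le N,\qquad \mathbb E|G|\ge\sqrt{N-2}. \tag{14}
$$

**Statement 1.** For $C\in\mathcal C_\kappa(\theta^*)$, the map $\nabla C(x)-\frac{\kappa+1}2(x-\theta^*)$ is $\frac{\kappa-1}2$-Lipschitz and vanishes at $\theta^*$. With $d=m(u)-\theta^*$, (14) gives

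$$
d'g(u)\ge\frac{\kappa+1}2|d|^2-\frac{\kappa-1}2|d|\sqrt{|d|^2+N}.
$$

The right side is positive when $|d|>q\sqrt N$. By hypothesis, $|d|\ge h(u)-u'\theta^*\ge\nu_L-|\theta^*|>q\sqrt N$. So Proposition 2 applies.

**Statement 2.** Choose a unit $u$ with $\theta^*=|\theta^*|u$, and write $x-\theta^*=tu+y$ with $y\perp u$. Let $\tau\in(0,\pi/2)$ satisfy $\tan\tau=\kappa^{-1/2}$, and let $K$ be the cone $\{tu+y:|y|\le t\tan\tau\}$. Define

$$
C(x)=\tfrac12|x-\theta^*|^2+\tfrac{\kappa-1}2\operatorname{dist}(x-\theta^*,K)^2 .
$$

The gradient of $\frac12\operatorname{dist}(\cdot,K)^2$ is the projection onto the polar cone $\{w:u'w\le-|w|\sin\tau\}$. This projection is 1-Lipschitz, so $C\in\mathcal C_\kappa(\theta^*)$. Its length at $tu+y$ is $\operatorname{dist}(tu+y,K)\ge|y|\cos\tau-t\sin\tau$. Hence

$$
u'\nabla C(x)\le t-(\kappa-1)\sin\tau\,\big(|y|\cos\tau-t\sin\tau\big)=\frac{2\kappa}{\kappa+1}\big(t-q|y|\big). \tag{15}
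$$

By (14), $u'g(u)\le\frac{2\kappa}{\kappa+1}\big(\nu_L-|\theta^*|-q\sqrt{N-2}\big)<0$.

Both $\pi$ and $C$ are invariant under orthogonal maps fixing $u$, so $g(u)$ is parallel to $u$. Lemma 8 with $e=v/|v|$ gives $v'g(u+v)\ge0$ for $v\perp u$. So Proposition 3 applies with $Q=I$.

Finally, the two statements give $\nu_{L^*}^2\ge q^2(N-2)$ and $\nu_{L^*-1}^2\le q^2N$. The classical expansion $\nu_L^2=2\log L-\log\log L+O(1)$ [20, Sec. 28.6] then yields $2\log L^*-\log\log L^*=q^2N+O(1)$, which gives (13). ∎

*Remark.* Changing the kernel cannot remove the exponential growth. Take $\theta^*=0$ and the cost above. The function $t-q|y|$ is $\sqrt{1+q^2}$-Lipschitz. By Gaussian concentration [19], its expected maximum over a batch is at most $-q\sqrt{N-2}+\sqrt{2(1+q^2)\log L}$. This is negative when

$$
\log L<\frac{N-2}2\Big(\frac{\kappa-1}{\kappa+1}\Big)^2 .
$$

In that range, (15) shows that $u'\alpha_k$ has uniformly positive drift at every state, for every positive kernel.

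## VI. Examples: Logistic Sampling and Passive LMS

### A. One Cost That Defeats Every Batch Size

Let $\pi$ have independent logistic coordinates with any scale $s>0$, as in [1, Sec. VI]. Thus $\pi(x)\propto\prod_i\cosh^{-2}(x_i/2s)$. Let $\phi'(y)=\log(1+\exp y)$, and define

$$
C(x)=\frac12|x|^2+\frac{27}{N-1}\sum_{i\ne j}\phi\Big(\frac{5x_i-7x_j}6\Big). \tag{16}
$$

**Theorem 9.** The cost (16) satisfies $I\preceq\nabla^2C\preceq109\,I$, and it makes (1) divergent for every $L\ge1$. The same is true with the Laplace kernel $\exp(-\|x\|_1/\mu)$ or its Euclidean version $\exp(-|x|/\mu)$.

*Proof.* We have $0\le\phi''\le1$ and $(5v_i-7v_j)^2+(5v_j-7v_i)^2\le144(v_i^2+v_j^2)$. These give the Hessian bounds.

For a pair $i<j$, put $r=x_i+x_j$ and $d=x_i-x_j$. The two arguments of $\phi$ for this pair are $\pm d-r/6$. Since $\phi'(y)>y^+$,

$$
\mathbf 1'\nabla C(x)<\frac1{N-1}\sum_{i<j}\Big[r-9\big(|d|-r/6\big)^+\Big]. \tag{17}
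$$

We claim that each bracket has nonpositive mean under $\pi$, given $r$ and the other $N-2$ coordinates. This is clear if $r\le0$. If $r>0$, the conditional density of $d$ is

$$
f(d)\propto\big[\cosh(r/2s)+\cosh(d/2s)\big]^{-2}.
$$

For $|d|\le r$, convexity gives $\cosh(d/2s)\le1+(|d|/r)\cosh(r/2s)$, so $f(d)\ge f(0)(1+|d|/r)^{-2}$. Integrating over $[-r,r]$ shows that $f\le f(0)\le1/r$. Therefore the conditional mean of $(|d|-r/6)^+$ is at least

$$
\int_{r/6}^{r/2}(1-2y/r)\,dy=r/9 .
$$

This proves the claim. By (17),

$$
\mathbb E\big[\mathbf 1'\nabla C(\theta)\,\big|\,\mathbf 1'\theta\big]<0\quad\text{w.p.1}. \tag{18}
$$

*Gaussian kernel.* Take $u=\mathbf 1/\sqrt N$. By (3), (18) and permutation symmetry, $g(u)=-cu$ with $c>0$. Apply Lemma 8 to the transposition of coordinates $i$ and $j$. For $v\perp u$ it gives

$$
(v_i-v_j)\big(g_i(u+v)-g_j(u+v)\big)\ge0 .
$$

Summing over $i<j$ yields $v'g(u+v)\ge0$. So Proposition 3 applies with $Q=I$.

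*Euclidean Laplace kernel.* Suppose $|\alpha|\to\infty$ and $\alpha/|\alpha|\to w$. The weights converge to the normalized values of $\exp(w'\theta_i/\mu)$. So Lemma 1 holds with $g(w)$ defined as the mean gradient under these weights. This $g$ is continuous and has the form $\int\nabla C(x)\psi_w(w'x)\pi(x)\,dx$, with $\psi_w$ positive and nondecreasing. The preceding argument applies unchanged.

*Laplace kernel.* If the limit direction has positive coordinates, the weights converge to the normalized values of $\exp(\mathbf 1'\theta_i/\mu)$. So Lemma 1 holds on a closed cone around $u$, with $g$ constant. By (18) and symmetry this constant is $-cu$ with $c>0$, and (4) is immediate. The proof of Proposition 3 uses Lemma 1 only on an arbitrarily narrow cone around $u$, so it applies. ∎

For this cost the limiting gradient flow is globally exponentially stable. Yet the tightness hypothesis of [1, Corollary 6] fails however $L$ and $\mu$ are chosen as functions of $\varepsilon$. This is consistent with weak convergence on bounded time intervals, because the escape may take a long time.

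### B. Passive LMS

Quadratic costs, the only ones simulated in [1], are insensitive to the spread of the winner. The next result needs neither (A2) nor (H). Its argument parallels those for MaxWeight scheduling [21] and herding [22].

**Proposition 10.** Let $C(x)=\frac12(x-\theta^*)'A(x-\theta^*)$ with $A\succ0$. If $h(u)>u'\theta^*$ for all unit $u$, then (1) is stable. If $h(u)<u'\theta^*$ for some $u$, then (1) is divergent.

*Proof.* Here $g=A(m-\theta^*)$. In the first case $m(u)\ne\theta^*$, so Proposition 2 applies with $x=\theta^*$. In the second case, the increments of $u'A^{-1}\alpha_k$ have conditional mean at least $\varepsilon(u'\theta^*-h(u))>0$ and bounded second moments. The martingale strong law gives divergence. ∎

In particular, when $\theta^*=0$, the batch size $L=2$ stabilizes every such quadratic cost in every dimension. Compare this with (13).

## VII. Discussion

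The sampling density disappears from the limit ODE of the multi-kernel algorithm, but it decides whether any finite batch keeps the iterates tight. Under (A2), the deciding property is (H). Even Gaussian sampling, which has this property, needs exponentially large batches once non-quadratic costs are allowed.

Our stability statements concern boundedness for the Gaussian kernel at fixed $L$ and $\mu$. They do not bound the estimation error. The cost in statement 2 of Theorem 4 depends on $L$, although its condition number bound does not. We have not determined whether one cost always suffices, as it does in Theorem 9, or what replaces (H) when (A2) fails.

## References

[1] V. Krishnamurthy and G. Yin, "Multi-kernel passive stochastic gradient algorithms and transfer learning," arXiv:2008.10020.

[2] P. Révész, "How to apply the method of stochastic approximation in the non-parametric estimation of a regression function," *Math. Operationsforsch. Statist. Ser. Statist.*, vol. 8, 1977.

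[3] W. Härdle and R. Nixdorf, "Nonparametric sequential estimation of zeros and extrema of regression functions," *IEEE Trans. Inf. Theory*, vol. 33, 1987.

[4] A. V. Nazin, B. T. Polyak, and A. B. Tsybakov, "Passive stochastic approximation," *Autom. Remote Control*, vol. 50, 1989.

[5] G. Yin and K. Yin, "Passive stochastic approximation with constant step size and window width," *IEEE Trans. Autom. Control*, vol. 41, 1996.

[6] V. Krishnamurthy and G. Yin, "Langevin dynamics for adaptive inverse reinforcement learning of stochastic gradient algorithms," arXiv:2006.11674.

[7] L. Snow and V. Krishnamurthy, "Finite-sample bounds for adaptive inverse reinforcement learning using passive Langevin dynamics," arXiv:2304.09123.

[8] A. Ajalloeian and S. U. Stich, "On the convergence of SGD with biased gradients," arXiv:2008.00051.

[9] S. Chatterjee and P. Diaconis, "The sample size required in importance sampling," *Ann. Appl. Probab.*, vol. 28, 2018.

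[10] S. P. Meyn, "Transience of multiclass queueing networks via fluid limit models," *Ann. Appl. Probab.*, vol. 5, 1995.

[11] V. S. Borkar and S. P. Meyn, "The O.D.E. method for convergence of stochastic approximation and reinforcement learning," *SIAM J. Control Optim.*, vol. 38, 2000.

[12] G. Fort, S. Meyn, E. Moulines, and P. Priouret, "The ODE method for stability of skip-free Markov chains with applications to MCMC," *Ann. Appl. Probab.*, vol. 18, 2008.

[13] S. F. Jarner and E. Hansen, "Geometric ergodicity of Metropolis algorithms," *Stochastic Process. Appl.*, vol. 85, 2000.

[14] G. Balkema and P. Embrechts, *High Risk Scenarios and Extremes*. EMS, 2007.

[15] B. Gnedenko, "Sur la distribution limite du terme maximum d'une série aléatoire," *Ann. of Math.*, vol. 44, 1943.

[16] R. A. Vitale, "Expected convex hulls, order statistics, and Banach space probabilities," *Acta Appl. Math.*, vol. 9, 1987.

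[17] J. F. C. Kingman, "Some inequalities for the queue GI/G/1," *Biometrika*, vol. 49, 1962.

[18] R. T. Rockafellar and R. J.-B. Wets, *Variational Analysis*. Springer, 1998.

[19] S. Boucheron, G. Lugosi, and P. Massart, *Concentration Inequalities*. Oxford Univ. Press, 2013.

[20] H. Cramér, *Mathematical Methods of Statistics*. Princeton Univ. Press, 1946.

[21] L. Tassiulas and A. Ephremides, "Stability properties of constrained queueing systems and scheduling policies for maximum throughput in multihop radio networks," *IEEE Trans. Autom. Control*, vol. 37, 1992.

[22] M. Welling, "Herding dynamical weights to learn," in *Proc. ICML*, 2009.
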